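\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\us}{\underline{s}}

\begin{document}

\title{Optimal Error Exponent and Pilot Budget for Learning Beamforming in Far-Field Holographic Metasurface Transceivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Holographic Metasurface Transceiver (HMT) has to select the best of $N=K_1K_2$ beams from $n$ measurements of received signal strength. For this fixed-budget problem, Ghosh, Hanawal and Zlatanov bounded the error probability of the {\it HoloBeam} algorithm. The exponent in their bound is at most of order $K^{-6}$, where $K=\max_iK_i$, and it vanishes as the signal-to-noise ratio (SNR) grows. We determine the best possible exponent for large surfaces, including its leading constant. It is the minimum of a search term, to which every side lobe contributes, and a refinement term given by a Fisher information. One policy attains it, to any prescribed accuracy, at all user locations. We also give a parameter-free algorithm with an explicit finite-budget guarantee, and lower bounds for all adaptive policies. Among budgets $n>K_1+K_2$, these determine the number of pilots needed for any fixed error probability up to a constant factor, uniformly in the size of the surface, the SNR and the offset of the user from the beam grid.
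\end{abstract}

\section{Introduction}
Links at millimeter wave and TeraHertz frequencies rely on narrow beams to overcome path loss. An HMT forms such beams with a dense surface of inexpensive phase-shifting elements. In the far field, a beam is specified by two phase-shifting parameters. Their best values depend on the direction of the user and have to be learned from pilots.

Ghosh, Hanawal and Zlatanov \cite{holobeam} restrict the two parameters to grids of sizes $K_1$ and $K_2$ and treat the task as a fixed-budget bandit problem. Their algorithm {\it HoloBeam} uses the unimodality of the mean received signal strength (RSS) in each parameter. Their main theorem bounds its error probability by a quantity of order
\begin{equation}\label{eq:old}
\sum_{i=1}^2\log K_i\,\exp\Big\{-\frac{n\Delta_i^2}{1296\,\sigma^4(1+3\rho)^4}\Big\}.
\end{equation}
Here $\sigma^2$ is the noise power, $\rho$ is the SNR under perfect alignment, and $\Delta_i$ is the smallest gap in mean RSS between neighbouring values of parameter $i$. Gaps in the remote side lobes are tiny. As a result, \eqref{eq:old} gives no information until $n$ is of order at least $K^6$.

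We ask what the best policy can achieve in the same model, with the same beams and the same observations. Let $\gamma$ be the relative gap in signal power between the two best beams, and let $\psi(s)=s^2/(1+2s)$. Our contributions are the following.
\begin{itemize}
\item We propose {\it SideBeam}, which needs neither $\rho$ nor $\sigma^2$. For $n\ge144N$ its error probability is at most
\[
10\exp\big\{-c\,n\,\psi(\rho)\min\{1/N,\gamma^2\}\big\},
\]
where $c>0$ is universal. When $\gamma\ge1/K$, the exponent exceeds that of \eqref{eq:old} by a factor of order at least $K^4(1+\rho)^3$. The guarantee extends down to $n=144K$, where the algorithm finds the user through the side lobes (Theorem~\ref{thm:upper}).
\item We prove lower bounds for all adaptive policies (Theorem~\ref{thm:lower}). They show that the pilot budget of {\it SideBeam} has optimal order for every fixed error probability (Corollary~\ref{cor:budget}).
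\item We show that, as $K_1,K_2\to\infty$, the optimal error exponent is
\[
(1+o(1))\min\{I/N,\ \gamma^2J\},
\]
with $I$ and $J$ given explicitly in \eqref{eq:IJ}. A second algorithm, {\it EpochBeam}, attains it (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Related Work}
The closest work is \cite{holobeam}. An earlier estimator of the same authors \cite{twostage} probes five fixed beams, and its guarantee depends on the signal strength at those beams.

For general unimodal bandits, the fixed-budget bound of \cite{fbbaub} also depends on the smallest gap between neighbouring arms. Poiani et al.\ \cite{poiani} give asymptotically optimal fixed-confidence algorithms. Balagopalan et al.\ \cite{fc2fb} convert fixed-confidence algorithms into fixed-budget ones and thereby improve on the sample complexity of \cite{fbbaub}. Their error bound decays exponentially in $n/\log n$, so it does not give a positive error exponent. Sequential Halving \cite{karnin} can be run on all $N$ beams. It then probes every beam, and its standard guarantee loses a factor $\log N$ in the exponent. Such a loss is unavoidable for unstructured bandits \cite{carpentier}, but we show that it does not occur here.

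In millimeter wave beam alignment, Liu et al.\ \cite{liu} find the error exponents of exhaustive and hierarchical search. Li et al.\ \cite{li} optimize a bound on the exponent of a two-stage search that scans all beams and then resamples a short list. These results concern particular families of policies. Wei et al.\ \cite{wei} work at fixed confidence and use the dependence of the RSS variance on its mean.

We borrow several tools. Knockout tournaments with growing sample sizes are analysed in \cite{knockout} and are close to median elimination \cite{evendar}. Screening followed by resampling is the idea of \cite{li}. Comparison with a signal-free instance is a standard device for lower bounds \cite{auer,lattimore}. The ratio identity in Lemma~\ref{lem:beam}(a) is used in \cite{holobeam,twostage}. To our knowledge, the optimal exponent and the order of the optimal budget for the HMT problem are new.

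Sec.~\ref{sec:model} gives the channel model and Sec.~\ref{sec:problem} the learning problem. Sec.~\ref{sec:algo} describes the algorithms and Sec.~\ref{sec:analysis} states their guarantees. Sec.~\ref{sec:num} evaluates the bounds on an example and Sec.~\ref{sec:concl} concludes. All proofs are in Sec.~\ref{sec:app}.

\section{Channel Model and Channel Estimation}\label{sec:model}
\subsection{Channel Model}
We use the model of \cite{holobeam}. The surface measures $K_x\times K_y$ wavelengths, and the user has unknown direction $(\alpha_1,\alpha_2)\in[-1,1]^2$. Let $g(t)=\sin^2(\pi t)/(\pi t)^2$, with $g(0)=1$. Under the phase-shifting parameters $(\beta_1,\beta_2)$, a pilot is received with signal power
\[
G\,g\big(K_x(\alpha_1-\beta_1)\big)\,g\big(K_y(\alpha_2-\beta_2)\big),
\]
where $G>0$ accounts for transmit power, path loss and aperture. Independent $\mathcal{CN}(0,\sigma^2)$ noise is added to each pilot. We write $\rho=G/\sigma^2$.

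\subsection{Channel Estimation}
The HMT observes only the RSS. For a beam with SNR $s$, the RSS divided by $\sigma^2$ has the law $Q_s$ of $Y=|\sqrt s+Z|^2$, where $Z\sim\mathcal{CN}(0,1)$. This scaled non-central Chi-squared law has mean $1+s$, variance $1+2s$ and density
\begin{equation}\label{eq:density}
f_s(y)=e^{-y-s}h(sy),\quad y\ge0,\qquad h(z)=\sum_{j\ge0}\frac{z^j}{(j!)^2}.
\end{equation}
Let $\KL(u,v)$ denote the Kullback--Leibler divergence $\KL(Q_u\|Q_v)$. We put
\[
D(s)=\KL(0,s),\qquad \phi_s(y)=\partial_s\ln f_s(y),\qquad \cF(s)=\E_s[\phi_s(Y)^2],
\]
so that $\phi_s$ is the score and $\cF$ is the Fisher information.

\begin{lem}\label{lem:rss}
Let $u,v\ge0$.
\begin{enumerate}
\item[(a)] If $u>v$, the probability that $m$ samples of $Q_v$ have a sum at least as large as that of $m$ independent samples of $Q_u$ is at most $\exp\{-m(u-v)^2/(4(1+2u))\}$.
\item[(b)] $\KL(u,v)\le\min\{(\sqrt u-\sqrt v)^2,\ \tfrac12(u^2+4u+2)(u-v)^2\}$. In particular, $D(s)\le\min\{s,s^2\}$.
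\item[(c)] $\KL(tu,tv)\le\KL(u,v)$ for $t\in[0,1]$. In particular, $D$ is nondecreasing.
\end{enumerate}
\end{lem}
\begin{proof}See Sec.~\ref{app:rss}.\end{proof}

\section{Discrete Phase-Shifting Parameters}\label{sec:problem}
\subsection{The Beam Grid}
As in \cite{holobeam}, $\beta_1$ and $\beta_2$ run from $-1$ to $1$ in steps $1/K_x$ and $1/K_y$. They take $K_1=2K_x+1$ and $K_2=2K_y+1$ values, and we assume $K_1,K_2\ge3$. Beams are indexed by $k\in\cK=[K_1]\times[K_2]$, where $[m]=\{1,\dots,m\}$. We write $N=K_1K_2$, $N'=(K_1-1)(K_2-1)$ and $K=\max_iK_i$.

In grid units the user is at $x=(1+K_x(1+\alpha_1),\,1+K_y(1+\alpha_2))$, and beam $k$ has SNR
\[
s_k=\rho\,g(k_1-x_1)\,g(k_2-x_2).
\]
We use this formula to define $s_k$ for all $k\in\Z^2$. Let $\epsilon_i$ be the distance from $x_i$ to the nearest integer, and let $\epsilon=\max_i\epsilon_i$. We assume that the best beam is unique, which means $\epsilon<1/2$. The best beam $k^*$ is then the grid point nearest to $x$. We set
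\[
s_*=s_{k^*},\qquad \gamma=1-\Big(\frac{\epsilon}{1-\epsilon}\Big)^2 .
\]

\begin{lem}\label{lem:beam}
Let $w_i(k_i^*)=1$, and let $w_i(j)=\epsilon_i^2/(j-x_i)^2$ for integers $j\ne k_i^*$. Then:
\begin{enumerate}
\item[(a)] $s_k=s_*w_1(k_1)w_2(k_2)$.
\item[(b)] $w_i(j)\le1-\gamma$ if $j\ne k_i^*$, and $w_i(j)\le1/9$ if $|j-x_i|\ge1$.
\item[(c)] $\sum_{k\in\Z^2}s_k=\rho$ and $(2/\pi)^4\rho\le s_*\le\rho$.
\end{enumerate}
\end{lem}
\begin{proof}See Sec.~\ref{app:beam}.\end{proof}
By (c), $\psi(\rho)/38\le\psi(s_*)\le\psi(\rho)$.

\subsection{Problem Formulation}
A policy uses at most $n$ pilots. For each pilot it chooses a beam in $\cK$, based on past RSS values and its own randomness. It then outputs a beam $\hat k$. Its error probability is $\Pr_x(\hat k\ne k^*)$.

A policy that always outputs the same beam is perfect for some users. We therefore measure optimality over all locations with given offsets, and define
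\[
p_n^*=\inf_{\text{policies}}\ \max_{x\text{ with offsets }(\epsilon_1,\epsilon_2)}\ {\Pr}_x(\hat k\ne k^*).
\]
The policies in this infimum may know $G,\sigma^2,\epsilon_1$ and $\epsilon_2$. Our algorithms do not know $G,\epsilon_1$ or $\epsilon_2$.

\section{Proposed Algorithms}\label{sec:algo}
\subsection{The Baseline Algorithm: Knockout}
The routine Knockout$(S,T)$ takes a set $S$ of beams and a budget $T\ge12|S|$, and sets $m=\lfloor T/(12|S|)\rfloor$. In round $r=1,2,\dots$ it pairs up the surviving beams, giving one of them a bye if their number is odd. Each paired beam receives $m_r=m\lfloor(3/2)^r\rfloor$ fresh pilots. In each pair, the beam with the larger total RSS survives. The routine returns the last survivor.

\begin{lem}\label{lem:ko}
Knockout$(S,T)$ uses at most $T$ pilots. If $s=\max_{k\in S}s_k>0$, the returned beam has SNR greater than $s/9$, except with probability at most $2\exp\{-m\psi(s)/301\}$.
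\end{lem}
\begin{proof}See Sec.~\ref{app:ko}.\end{proof}

\subsection{SideBeam}
By Lemma~\ref{lem:beam}, a beam whose SNR is more than a ninth of the best on its grid line is in the main lobe along that line. Hence neighbouring side lobes never have to be compared accurately. Moreover, any clearly received side lobe leads to the main lobe after one search along each axis. {\it SideBeam} (Algorithm~\ref{alg:side}) combines these two observations. It only compares sums of RSS values, so it does not need $\sigma^2$.

\begin{algorithm}[h]
\caption{SideBeam}\label{alg:side}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n\ge144K$. Set $q=\lceil144N/n\rceil$.
\IF{$q=1$}
\STATE $k\leftarrow$ Knockout$(\cK,n/4)$.
\ELSE
\STATE Let $S$ consist of all $k\in\cK$ with $k_1+k_2\equiv0\pmod q$, together with $\lfloor N/q\rfloor$ independent uniform draws from $\cK$.
\STATE $k'\leftarrow$ Knockout$(S,n/4)$.
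\STATE $k''\leftarrow$ Knockout$([K_1]\times\{k'_2\},n/4)$.
\STATE $k\leftarrow$ Knockout$(\{k''_1\}\times[K_2],n/4)$.
\ENDIF
\STATE Give $\lfloor n/36\rfloor$ fresh pilots to each $j\in\cK$ with $\|j-k\|_\infty\le1$.
\STATE \textbf{Output:} the beam among these with the largest total RSS.
\end{algorithmic}
\end{algorithm}

\subsection{EpochBeam}
Two further ideas are needed for the optimal constant. First, each beam is tested against pure noise, and a flag on any beam near $k^*$ is enough to find $k^*$. The user is therefore overlooked only if the main lobe and the nearby side lobes all look like noise. Second, the search stops once a signal is confirmed, and the remaining pilots are used to separate the best beams. A fixed division of the budget between the two tasks would lose a constant factor when they are comparably hard.

{\it EpochBeam} (Algorithm~\ref{alg:epoch}) is given $\sigma^2$, an accuracy $\eta\in(0,1)$ and a range $[1/\Lambda,\Lambda]$ containing $\rho$. Let $B=\lceil7/\eta\rceil$, $\nu=1/B$ and $\us=(2/\pi)^4/\Lambda$. The constants $R,\theta,C_0,M,\xi$ depend only on $(\eta,\Lambda)$ and are fixed in Sec.~\ref{app:exact}.

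Let $W(k)=\{j\in\Z^2:\|j-k\|_\infty\le R\}$, and call $k\in\cK$ a {\it border beam} if $W(k)\not\subseteq\cK$. A beam with normalized samples $Y_1,\dots,Y_l$ is {\it quiet} if
\begin{equation}\label{eq:quiet}
\frac1l\sum_{t=1}^l\ln\frac{f_u(Y_t)}{f_0(Y_t)}\le\theta-D(u)\qquad\text{for all }u\in\mathcal U=\{\theta,2\theta,\dots,\lceil\Lambda/\theta\rceil\theta\}.
\end{equation}
Otherwise it is {\it flagged}. To {\it measure} a set, we give each of its $d$ beams in $\cK$ a batch of $\lfloor\nu^2n/d\rfloor$ fresh pilots. The estimate $\hat s_k$ is the mean of the normalized samples of beam $k$, minus one.

\begin{algorithm}[h]
\caption{EpochBeam}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n,\sigma^2,\eta,\Lambda$. Set $m=\lfloor(1-2\nu)\nu n/N\rfloor$.
\STATE \textbf{Phase 1: Search}
\FOR{$r=1$ to $B-1$}
\STATE Give $C_0m$ fresh pilots to each border beam and $m$ to each other beam. Apply \eqref{eq:quiet}.
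\IF{between $1$ and $M$ beams are flagged}
\STATE Measure the union of the windows $W(k)$ of the flagged beams.
\STATE If some measured beam $\tilde k$ has $\hat s_{\tilde k}\ge\us/2$, go to Phase 2.
\ENDIF
\ENDFOR
\STATE Output an arbitrary beam and stop.
\STATE \textbf{Phase 2: Refinement}
\STATE Measure $W(\tilde k)$. Let $\hat s$ be the largest new estimate. If $\hat s\le0$, output $\tilde k$ and stop.
\STATE Let $\mathcal C_i$ be the set of $i$-th coordinates of those beams whose new estimate is at least $\hat s-2\xi$.
\STATE Spread $n_r=4\lfloor(1-\nu)(1-r\nu)n/4\rfloor$ pilots evenly over $\mathcal C_1\times\mathcal C_2$. Give each sample $Y$ the score $\phi_{\hat s}(Y)$.
\STATE \textbf{Output:} $\hat k$, where $\hat k_i\in\mathcal C_i$ maximizes the total score of the samples with that $i$-th coordinate.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}
\subsection{Finite Budgets}
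For $\tau>0$, let $A_\tau=|\{k\in\cK:s_k\ge\tau\}|$ and
\[
a_\tau=\epsilon\sqrt{s_*/\tau},\qquad b_\tau=\epsilon_1\epsilon_2\sqrt{s_*/\tau},\qquad V_\tau=1+a_\tau+b_\tau\ln(1+b_\tau).
\]
The three terms of $V_\tau$ correspond to the main lobe, the side lobes above level $\tau$ on the two axes through $k^*$, and those off the axes.

\begin{thm}\label{thm:upper}
For every $n\ge144K$, every $\rho>0$ and every location with $\epsilon<1/2$, {\it SideBeam} uses at most $n$ pilots and satisfies
\begin{equation}\label{eq:upper}
\Pr(\hat k\ne k^*)\le8\exp\Big\{-\frac{n\gamma^2\psi(s_*)}{160}\Big\}+U,
\end{equation}
where, with $q=\lceil144N/n\rceil$,
\[
U=\begin{cases}
2\exp\Big\{-\dfrac{n\psi(s_*)}{20000\,N}\Big\},& n\ge144N,\\[2mm]
\displaystyle\inf_{\tau>0}\Big[7e^{-\tau/5500}+\mathbf 1\{q>a_\tau\}\,e^{-A_\tau/(2q)}\Big],& n<144N.
\end{cases}
\]
\end{thm}
\begin{proof}See Sec.~\ref{app:upper}.\end{proof}

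For $n<144N$ and $\epsilon>0$, the choice $\tau=s_*\epsilon^2/q^2$ gives $U\le7\exp\{-c\rho\epsilon^2n^2/N^2\}$ with a universal $c>0$. At high SNR, the best beam can thus be found with far fewer pilots than beams.

We now compare with \eqref{eq:old}, taking $\Delta_i$ to be the minimum over all neighbouring pairs. Let $K_i=K\ge6$. At one end of the $i$-th grid, two neighbours lie on the same side of $x_i$, at distance at least $(K-3)/2\ge K/4$ from it. They share the same value of $\sin^2(\pi(j-x_i))$, so $\Delta_i\le2G/(\pi^2(K/4)^3)<13G/K^3$. The two best beams give $\min_i\Delta_i\le\gamma G$. The exponent per pilot in \eqref{eq:old} is therefore at most
\begin{equation}\label{eq:oldexp}
\frac{\psi(\rho)}{7(1+3\rho)^3}\min\{K^{-6},\gamma^2\}.
\end{equation}
Up to a universal constant, Theorem~\ref{thm:upper} gains a factor $(1+\rho)^3$ on every instance, and a factor $K^4(1+\rho)^3$ when $\gamma\ge1/K$. It also removes the prefactor $\log K_i$ and the assumption $\Delta_i>0$, which fails when the user lies on a grid line.

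To state the limits on all policies, define
\begin{equation}\label{eq:IJ}
I=\sum_{k\in\Z^2}D(s_k),\qquad J=\frac{s_*^2\cF(s_*)}{8}.
\end{equation}
Both quantities depend only on $(\rho,\epsilon_1,\epsilon_2)$.

\begin{thm}\label{thm:lower}
For all $n\ge1$, $\rho>0$ and $\epsilon_1,\epsilon_2\in[0,1/2)$:
\begin{enumerate}
\item[(a)] $p_n^*\ge\frac14\exp\{-nI/(N'-1)\}\ge\frac14\exp\{-57n\psi(s_*)/N\}$.
\item[(b)] $p_n^*\ge\frac14\exp\{-11n\gamma^2\psi(s_*)\}$.
\item[(c)] $p_n^*\ge\frac12e^{-\tau}$ for every $\tau>0$ with $n\le N'/(400V_\tau)$.
\end{enumerate}
\end{thm}
\begin{proof}See Sec.~\ref{app:lower}.\end{proof}

For $n\ge144N$, parts (a) and (b) match both exponents in Theorem~\ref{thm:upper} up to universal constants. Part (c) governs smaller budgets. We summarize the consequences over the range $n>K_1+K_2$ considered in \cite{holobeam}.

\begin{cor}\label{cor:budget}
Let $0<\delta\le1/16$ and $\ell=\ln(1/\delta)$. Let $n^*$ be the least $n>K_1+K_2$ with $p_n^*\le\delta$, and put
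\[
n_0=K+\frac{(N+\gamma^{-2})\,\ell}{\psi(s_*)}+\frac{N}{V_\ell}.
\]
There are universal constants $c,C>0$ such that
\[
c\,n_0\le n^*\le C\,n_0\min\{\ell,\ \ln(e+b_\ell)\},
\]
and {\it SideBeam} achieves the upper bound.
\end{cor}
\begin{proof}See Sec.~\ref{app:cor}.\end{proof}

Thus $n^*$ has order $n_0$ for every fixed $\delta$. The same holds uniformly in $\delta$ whenever $b_\ell$ is bounded, and in particular whenever $\rho\le\ln(1/\delta)$.

\subsection{The Optimal Error Exponent}
\begin{thm}\label{thm:exact}
Let $E^*=\min\{I/N,\ \gamma^2J\}$. For every $\eta\in(0,1)$ and $\Lambda>1$ there is a $K_0$ with the following property. If $K_1,K_2\ge K_0$, $\rho\in[1/\Lambda,\Lambda]$ and $\epsilon_1,\epsilon_2\in[0,1/2)$, then
\[
(1-\eta)E^*\le\liminf_{n\to\infty}\frac1n\ln\frac1{p_n^*}\le\limsup_{n\to\infty}\frac1n\ln\frac1{p_n^*}\le(1+\eta)E^*.
\]
Moreover, {\it EpochBeam} has error exponent at least $(1-\eta)E^*$ for every such $\rho$ and every location with $\epsilon<1/2$.
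\end{thm}
\begin{proof}See Sec.~\ref{app:exact}.\end{proof}

The threshold $K_0$ does not depend on the offsets. The theorem therefore covers the transition at $\gamma$ of order $N^{-1/2}$, where the two terms of $E^*$ are comparable. Even there, the exponent is that of the harder task run with the whole budget.

We have let $\alpha$ range over the square $[-1,1]^2$. If it is restricted to the unit disk, as physical angles imply, Theorem~\ref{thm:exact} holds with $\pi N/4$ in place of $N$. The converse then uses only admissible locations, and the search sweeps only the $(\pi/4+o(1))N$ beams within $R+1$ grid steps of the admissible region.

\section{Numerical Example}\label{sec:num}
We evaluate the bounds directly and report no simulations. Take the surface of \cite{holobeam}, for which $K_1=K_2=201$, and let $\rho=10$ and $\epsilon_1=\epsilon_2=1/4$. Then $s_*\approx6.57$ and $\gamma=8/9$. By \eqref{eq:oldexp}, the exponent guaranteed for {\it HoloBeam} is below $4\times10^{-19}$. Theorem~\ref{thm:upper} guarantees an exponent above $3\times10^{-9}$. By Theorem~\ref{thm:lower}(a) and $I\le\rho$, the optimal exponent is below $3\times10^{-4}$. The explicit guarantee thus improves by almost ten orders of magnitude, although we have not optimized its constants.

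\section{Conclusion and Future Work}\label{sec:concl}
We found the optimal error exponent of fixed-budget beam selection for large far-field HMTs, and the order of the optimal pilot budget at every fixed error probability. Some questions remain open. Corollary~\ref{cor:budget} leaves a logarithmic gap when $\ell$ and $b_\ell$ are both large, and it does not address budgets below $K_1+K_2$. Theorem~\ref{thm:exact} does not give the exact exponent of a small surface. Channels with several paths are another natural direction.

\section{Appendix}\label{sec:app}
Comparing coefficients in \eqref{eq:density} gives $0\le h''\le h'\le h$ and $1\le h(z)\le e^{2\sqrt z}$ for $z\ge0$. Hence
\begin{equation}\label{eq:reg}
|\phi_s(y)|\le1+y,\qquad|\partial_s\phi_s(y)|\le y^2,\qquad e^{-s}\le\frac{f_s(y)}{f_0(y)}\le e^{2\sqrt{sy}}.
\end{equation}
By dominated convergence, these bounds justify the continuity statements and the differentiations under the integral sign used below. In particular, $\E_s\phi_s=0$ and $\cF$ is continuous. Also $\cF>0$, since $\phi_s$ is continuous and $\phi_s(0)=-1$. Finally, $\KL(u,v)=(\frac12+o(1))\cF(u)(u-v)^2$ as $v\to u$, uniformly for $u$ in a compact set.

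\subsection{Proof of Lemma \ref{lem:rss}}\label{app:rss}
\begin{proof}
(a) For $t<1$ we have $\E_se^{tY}=(1-t)^{-1}e^{ts/(1-t)}$. Let $Y\sim Q_u$ and $Y'\sim Q_v$ be independent. For $0<t<1$,
\[
\ln\E e^{t(Y'-Y)}=-\ln(1-t^2)+\frac{tv}{1-t}-\frac{tu}{1+t}\le\frac{t^2(1+2u)-t(u-v)}{1-t^2}.
\]
At $t=(u-v)/(2(1+2u))$ this is at most $-(u-v)^2/(4(1+2u))$. The Chernoff bound gives the claim.

(b) The first bound is data processing, since the divergence between $\mathcal{CN}(\sqrt u,1)$ and $\mathcal{CN}(\sqrt v,1)$ is $(\sqrt u-\sqrt v)^2$. For the second, Taylor's formula and \eqref{eq:reg} give
\[
\ln f_u(y)-\ln f_v(y)\le(u-v)\phi_u(y)+\tfrac12y^2(u-v)^2.
\]
Take expectations under $Q_u$ and use $\E_uY^2=u^2+4u+2$.

(c) Let $Z'\sim\mathcal{CN}(0,1)$ be independent of $Y$. By rotation invariance of $Z'$, the map $Y\mapsto|\sqrt{tY}+\sqrt{1-t}\,Z'|^2$ sends $Q_s$ to $Q_{ts}$ for every $s$. Apply data processing.
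\end{proof}

\subsection{Proof of Lemma \ref{lem:beam}}\label{app:beam}
\begin{proof}
Part (a) holds because $\sin^2(\pi(j-x_i))=\sin^2(\pi\epsilon_i)$ for every integer $j$. Part (b) is trivial if $\epsilon_i=0$. Otherwise, $j\ne k_i^*$ implies $|j-x_i|\ge1-\epsilon_i$, and $|j-x_i|\ge1$ implies $|j-x_i|\ge1+\epsilon_i\ge3\epsilon_i$. For (c), Parseval's identity for $t\mapsto e^{2\pi\mathrm{i}x_it}$ on $[-\frac12,\frac12]$ gives $\sum_jg(j-x_i)=1$. Also $g(\epsilon_i)\ge g(1/2)=4/\pi^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ko}}\label{app:ko}
\begin{proof}
Assume $|S|\ge2$. If round $r$ is played, it starts with $\lceil|S|2^{1-r}\rceil\le|S|2^{2-r}$ beams. The total cost is at most $4m|S|\sum_{r\ge1}(3/4)^r=12m|S|\le T$.

Let $u_r$ be the largest SNR surviving round $r$, with $u_0=s$, and put $X_r=(u_{r-1}-u_r)/s\ge0$. Condition on the earlier rounds and fix a survivor with SNR $u_{r-1}$. If $X_r\ge d>0$, this beam lost to an opponent with SNR at most $u_{r-1}-ds$. Lemma~\ref{lem:rss}(a) gives
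\[
\Pr(X_r\ge d)\le e^{-\kappa_rd^2},\qquad\kappa_r=m_r\psi(s)/4.
\]
Integrating this tail gives $\E e^{\kappa_rX_r^2/2}\le2$.

Let $\Gamma=\sum_r\kappa_r^{-1/2}$, summed over the rounds played. Then $\sum_rX_r/\Gamma$ is a convex combination of the variables $\sqrt{\kappa_r}X_r$. By Jensen's inequality, $\E\exp\{(\sum_rX_r)^2/(2\Gamma^2)\}\le2$. Since $\lfloor(3/2)^r\rfloor\ge(3/2)^{r-1}$, we have $\Gamma\le2(3+\sqrt6)/\sqrt{m\psi(s)}$.

The winner has SNR at most $s/9$ exactly when $\sum_rX_r\ge8/9$. Markov's inequality finishes the proof, because $8(3+\sqrt6)^2(9/8)^2<301$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Call the search successful if the last Knockout returns a beam $k$ with $w_1(k_1)>1/9$ and $w_2(k_2)>1/9$. We first show that it fails with probability at most $U$.

\textbf{Case $q=1$.} Here $n\ge144N$, so $m=\lfloor n/(48N)\rfloor\ge n/(64N)$. The search is successful if $s_k>s_*/9$. Lemma~\ref{lem:ko} gives the claim, since $64\cdot301<20000$.

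\textbf{Case $q\ge2$.} Since $n\ge144K$, we have $q\le\min_iK_i$. Thus
\[
|S|\le K_2\lceil K_1/q\rceil+N/q\le3N/q\le n/48,
\]
and all three calls to Knockout have $m\ge1$.

Fix $\tau>0$ and condition on a set $S$ that contains a beam with SNR at least $\tau$. Suppose that each call returns more than a ninth of the best SNR available to it. Then $s_{k'}>\tau/9$. In the second call the best SNR is $s_*w_2(k'_2)\ge s_{k'}>\tau/9$, and the winner has $w_1(k''_1)>1/9$. In the third call the best SNR is $s_*w_1(k''_1)>\tau/9$, and the winner has $w_2(k_2)>1/9$. So the search is successful. Apply Lemma~\ref{lem:ko} to the first call that fails, and use $\psi(s)\ge s/2-1/4$. The conditional failure probability is at most
\[
6e^{-\psi(\tau/9)/301}\le7e^{-\tau/5500}.
\]

It remains to bound the probability that $S$ contains no beam with SNR at least $\tau$. The random draws make it at most $(1-A_\tau/N)^{\lfloor N/q\rfloor}\le e^{-A_\tau/(2q)}$. It is zero if $q\le a_\tau$. To see this, assume by symmetry that $\epsilon=\epsilon_1$, and take $q$ consecutive beams of $[K_1]\times\{k_2^*\}$ that include $k^*$. One of them has $k_1+k_2\equiv0\pmod q$. By Lemma~\ref{lem:beam}(a), its SNR is at least $s_*\epsilon^2/q^2\ge\tau$.

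\textbf{Final comparison.} This step costs at most $n/4$ pilots, so the budget is respected. After a successful search, Lemma~\ref{lem:beam}(b) gives $|k_i-x_i|<1$ for $i=1,2$, and hence $\|k-k^*\|_\infty\le1$. So $k^*$ is compared with at most eight beams, each with SNR at most $(1-\gamma)s_*$. Since $n\ge432$, we have $\lfloor n/36\rfloor\ge n/40$. Lemma~\ref{lem:rss}(a) and a union bound give the first term of \eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Fix a policy. We may assume that it uses exactly $n$ pilots, on beams $k(1),\dots,k(n)$. We use two standard facts \cite[Lemma 15.1, Thm.~14.2]{lattimore}. The divergence between the laws of the transcript under two instances is the expected sum, under the first instance, of the divergences of the chosen beams. Also, $P(A)+P'(A^c)\ge\frac12e^{-\KL(P\|P')}$ for all laws $P,P'$ and events $A$.

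Let $\mathbf j$ be uniform on $[K_1-1]\times[K_2-1]$, and place the user at $\mathbf j+(\epsilon_1,\epsilon_2)$. The best beam is $\mathbf j$. Write $s_k(\mathbf j)$ for the SNRs and $P$ for the joint law of $\mathbf j$ and the transcript. Let $P_0$ be the joint law when every observation is drawn from $Q_0$ instead. Under $P_0$ the transcript is independent of $\mathbf j$, so
\begin{equation}\label{eq:null}
P_0(\hat k\ne\mathbf j)\ge1-1/N'\ge3/4.
\end{equation}
For (a) and (c) it suffices to bound $p=P(\hat k\ne\mathbf j)$ from below.

\textbf{Part (a).} For each beam $k$ we have $\sum_jD(s_k(j))\le I$. Hence $\KL(P_0\|P)\le nI/N'$. Data processing for the event $\{\hat k\ne\mathbf j\}$, together with \eqref{eq:null}, gives
\[
(1-1/N')\ln(1/p)-\ln2\le nI/N'.
\]
This proves the first inequality. The second follows from $N'-1\ge N/3$ and from Lemmas~\ref{lem:rss}(b) and~\ref{lem:beam}(c), which give
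\[
I\le\rho\min\{1,s_*\}\le(\pi/2)^4\min\{s_*,s_*^2\}\le19\psi(s_*).
\]

\textbf{Part (b).} Assume $\epsilon=\epsilon_1$. The locations $x=(1+\epsilon_1,1+\epsilon_2)$ and $x'=(2-\epsilon_1,1+\epsilon_2)$ have the same offsets and different best beams. The distances from an integer to $x_1$ and $x_1'$ are $d\pm(\frac12-\epsilon)$ for some $d\ge\frac12$. The ratio of the smaller to the larger is at least $\epsilon/(1-\epsilon)$. Therefore, for every beam $k$,
\begin{equation}\label{eq:mirror}
\{s_k(x),s_k(x')\}=\{u,(1-t)u\}\quad\text{for some }u\in[0,s_*],\ t\in[0,\gamma].
\end{equation}
By Lemma~\ref{lem:rss}(b), the divergence per pilot is at most $\gamma^2s_*$, and it is at most $\frac72\gamma^2s_*^2$ if $s_*\le1$. It is thus always at most $11\gamma^2\psi(s_*)$. The two standard facts give (b).

\textbf{Part (c).} We first show that
\begin{equation}\label{eq:volume}
\sum_{k\in\Z^2}\min\{1,s_k/\tau\}\le100V_\tau .
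\end{equation}
For $j\ge1$ we have $w_i(k_i^*\pm j)\le4\epsilon_i^2/j^2$. For $t>0$, comparison with integrals gives
\[
\sum_{j\ge1}\min\Big\{1,\frac{t^2}{j^2}\Big\}\le2\min\{t,t^2\},\qquad
\sum_{l\ge1}\min\Big\{\frac tl,\frac{t^2}{l^2}\Big\}\le t(3+\ln_+t),
\]
where $\ln_+t=\max\{0,\ln t\}$. The point $k^*$ contributes at most $1$ to \eqref{eq:volume}. Each of the four half-axes through $k^*$ contributes at most $4a_\tau$. Each of the four quadrants contributes at most
\[
\sum_{j,l\ge1}\min\Big\{1,\frac{(4b_\tau)^2}{j^2l^2}\Big\}\le8b_\tau\big(3+\ln4+\ln(1+b_\tau)\big).
\]
Since $b_\tau\le a_\tau/2$, the total is at most $1+87a_\tau+32b_\tau\ln(1+b_\tau)$. This proves \eqref{eq:volume}.

Under $P_0$, the variable $\sum_t\min\{1,s_{k(t)}(\mathbf j)/\tau\}$ therefore has mean at most $100nV_\tau/N'\le1/4$. With probability at least $3/4$ it is less than $1$, in which case $\sum_ts_{k(t)}(\mathbf j)<\tau$. On that event, \eqref{eq:reg} gives $dP/dP_0\ge e^{-\tau}$. By \eqref{eq:null}, its intersection with $\{\hat k\ne\mathbf j\}$ has $P_0$-probability at least $1/2$. Hence $p\ge\frac12e^{-\tau}$.
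\end{proof}

\subsection{Proof of Corollary \ref{cor:budget}}\label{app:cor}
\begin{proof}
Here $C$ denotes a sufficiently large universal constant. The function $V_\tau$ is nonincreasing and $\tau V_\tau$ is nondecreasing. So changing $\tau$ by a constant factor changes $V_\tau$ by at most that factor.

\textbf{Lower bound.} By definition $n^*>K$. Since $\ell-\ln4\ge\ell/2$, parts (a) and (b) of Theorem~\ref{thm:lower} give $n^*\ge N\ell/(114\psi(s_*))$ and $n^*\ge\ell/(22\gamma^2\psi(s_*))$. Since $\frac12e^{-\ell/2}>\delta$, part (c) gives $n^*>N'/(400V_{\ell/2})\ge N'/(800V_\ell)$.

\textbf{Upper bound.} Put $\tau=5500\ln(21/\delta)$, so that $\ell\le\tau\le C\ell$. Let $n\ge C(K+(N+\gamma^{-2})\ell/\psi(s_*))$. The first term of \eqref{eq:upper} is then at most $\delta/3$, and so is $U$ if $q=1$. If $q\ge2$, then $q\le288N/n$, and it suffices to ensure that
\begin{equation}\label{eq:either}
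q\le a_\tau\qquad\text{or}\qquad A_\tau\ge2q\ln(3/\delta).
\end{equation}

If $n\ge576N/(1+a_\tau)$, then $a_\tau\ge2q-1\ge q$. Since $V_\tau\le2(1+a_\tau)\ln(e+b_\ell)$, this proves $n^*\le Cn_0\ln(e+b_\ell)$. It even proves $n^*\le Cn_0$ in three cases: when $b_\tau\le2$; when $b_\tau\ln(1+b_\tau)\le1+a_\tau$; and when $b_\tau>\min_iK_i$, because then $N/(1+a_\tau)\le K$.

Suppose none of these cases occurs. The $j$-th nearest point of $[K_i]$ to $x_i$ is at distance at most $j$, so its weight $w_i$ is at least $\epsilon_i^2/j^2$. Each pair of positive integers $(j,l)$ with $jl\le b_\tau$ therefore gives a distinct beam with SNR at least $\tau$. Hence
\[
A_\tau\ge\sum_{j\le b_\tau}\lfloor b_\tau/j\rfloor\ge\tfrac12b_\tau\ln b_\tau\ge\tfrac14b_\tau\ln(1+b_\tau)\ge V_\tau/8.
\]
The second alternative in \eqref{eq:either} now holds once $n\ge CN\ell/V_\tau$. This proves $n^*\le Cn_0\ell$.
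\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
\begin{proof}
Throughout, $\us\le s_*\le\Lambda$ and $0<D(\us)\le I\le\Lambda$. Also, $J$ is bounded below by a positive constant that depends only on $\Lambda$.

\textbf{Converse.} Theorem~\ref{thm:lower}(a) bounds the upper limit by $I/(N'-1)$, which is at most $(1+\eta)I/N$ for large $K_0$. We show that it is also at most $(1+\eta)\gamma^2J$ when $\gamma\le\gamma_0$, for some $\gamma_0=\gamma_0(\eta,\Lambda)>0$. This suffices, because $E^*=I/N$ when $\gamma>\gamma_0$ and $K_0$ is large.

Take $x,x'$ as in \eqref{eq:mirror}, and fix a policy. Let $\bar P$ be the law of the transcript when beam $k$ has SNR $\bar s_k=(s_k(x)+s_k(x'))/2$. By \eqref{eq:mirror} and Lemma~\ref{lem:rss}(c), both $\KL(\bar s_k,s_k(x))$ and $\KL(\bar s_k,s_k(x'))$ are at most
\[
\bar d=\max_{0\le t\le\gamma}\ \max_{v\in\{s_*,(1-t)s_*\}}\KL\big((1-t/2)s_*,\,v\big).
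\]
The quadratic expansion of $\KL$ gives $\bar d\le(1+\eta)\frac12\cF(s_*)(\gamma s_*/2)^2=(1+\eta)\gamma^2J$ if $\gamma_0$ is small.

Under $\bar P$, one of the two best beams, say that of $x$, is output with probability at most $1/2$. The log-likelihood ratio $\ln(d\bar P/dP_x)$ is a sum of $n$ terms. Their conditional means are at most $\bar d$, and their conditional variances are bounded by \eqref{eq:reg}. Apply Chebyshev's inequality to the martingale part. With $\bar P$-probability at least $3/4$, the sum is at most $n\bar d+C_\Lambda\sqrt n$, where $C_\Lambda$ depends only on $\Lambda$. Changing measure gives
\[
p_n^*\ge\tfrac14\exp\{-n\bar d-C_\Lambda\sqrt n\},
\]
which proves the converse.

\textbf{Achievability.} Only finitely many locations have given offsets, so it suffices to prove the claim about {\it EpochBeam}.

\emph{Step 1: The test.} The bound $w_i(k_i^*\pm j)\le1/j^2$ lets us choose $R$ such that, for all $\rho\le\Lambda$ and all locations,
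\begin{equation}\label{eq:tail}
\sum_{k\in\Z^2\setminus W(k^*)}s_k<\min\{\nu D(\us),\ \us/4\}.
\end{equation}
Since $D(s)\le s$, this gives $\sum_{k\in W(k^*)}D(s_k)\ge(1-\nu)I$. Set
\[
\theta=\frac{\nu D(\us)}{2(2R+1)^2},\qquad C_0=\Big\lceil\frac{2\Lambda}{D(\us)}\Big\rceil .
\]

Consider a beam with SNR $s\le\Lambda$ and $l$ samples, and pick $u\in\mathcal U\cap[s,s+\theta]$. As $h$ is increasing, $\ln(f_s/f_0)\le\theta+\ln(f_u/f_0)$. Also $D(u)\ge D(s)$. On the event \eqref{eq:quiet}, the likelihood ratio of the samples under $Q_s$ to that under $Q_0$ is thus at most $e^{-l(D(s)-2\theta)}$. Hence
\begin{equation}\label{eq:missone}
{\Pr}_s(\text{quiet})\le e^{-l(D(s)-2\theta)}.
\end{equation}

For $u\in\mathcal U$, the variable $\ln(f_u/f_0)(Y)+D(u)-\theta$ has mean $-\theta$ under $Q_0$. Its absolute value is at most a constant times $1+Y$. Its moment generating function under $Q_0$ is therefore less than $1$ at some small positive argument. By continuity, the same is true under $Q_s$ for small $s$. Since $\mathcal U$ is finite, there are $s_0,c_0>0$, depending only on $(\eta,\Lambda)$, such that
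\begin{equation}\label{eq:false}
{\Pr}_s(\text{flagged})\le|\mathcal U|e^{-c_0l}\qquad\text{for all }s\le s_0.
\end{equation}
Set $M=\lceil\Lambda/s_0\rceil+\lceil\Lambda/c_0\rceil$.

\emph{Step 2: The budget.} There are at most $2R(K_1+K_2)$ border beams. For large $K_0$, one sweep therefore costs at most $(1-\nu)\nu n$ pilots, and one epoch at most $\nu n$. Suppose Phase 2 starts after epoch $r\le B-1$. After its measurement, at least $(1-r\nu-\nu^2)n\ge n_r$ pilots remain, because $1-r\nu\ge\nu$.

\emph{Step 3: One epoch.} Call an epoch a {\it miss} if no beam of $W(k^*)\cap\cK$ is flagged, or if more than $M$ beams are flagged.

If $k^*$ is not a border beam, multiply \eqref{eq:missone} over $W(k^*)$. The first event then has probability at most $e^{-(1-2\nu)mI}$. If $k^*$ is a border beam, \eqref{eq:missone} for $k^*$ alone bounds it by $e^{-C_0mD(\us)/2}\le e^{-m\Lambda}$.

By Lemma~\ref{lem:beam}(c), at most $\Lambda/s_0$ beams have SNR above $s_0$. The second event thus requires at least $\lceil\Lambda/c_0\rceil$ flags among the other beams. By \eqref{eq:false} and independence, its probability is at most $(N|\mathcal U|)^Me^{-m\Lambda}$. Conditionally on the past, an epoch is therefore a miss with probability at most
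\begin{equation}\label{eq:miss}
p_{\rm miss}=\big(1+(N|\mathcal U|)^M\big)e^{-(1-2\nu)mI}.
\end{equation}

\emph{Step 4: The estimates.} Let $\Phi_z(t,s)=\ln\E_se^{t\phi_z(Y)}$. The functions $\partial_t^2\Phi_z(t,s)$ and $\partial_s\E_s\phi_z=\E_s[\phi_s\phi_z]$ are jointly continuous for $|t|\le1/2$. Both equal $\cF(s_*)$ at $t=0$ and $s=z=s_*$. By uniform continuity, we can choose $\xi\in(0,\nu\us/8]$, depending only on $(\eta,\Lambda)$, such that
\begin{equation}\label{eq:local}
\partial_t^2\Phi_z(t,s)\le(1+\nu)\cF(s_*),\qquad\partial_s\E_s\phi_z\ge(1-\nu)\cF(s_*)
\end{equation}
whenever $|t|\le2\xi$, $|s-s_*|\le8\xi$ and $|z-s_*|\le\xi$.

Call an estimate {\it accurate} if $|\hat s_k-s_k|\le\xi$. The algorithm forms at most $BM(2R+1)^2$ estimates. Each uses at least $\lfloor\nu^2n/(M(2R+1)^2)\rfloor$ fresh samples. By the Chernoff bound, all are accurate except with probability $C_1e^{-c_1n}$, where $C_1,c_1>0$ depend only on $(\eta,\Lambda)$. Enlarge $K_0$ so that $c_1\ge\Lambda/N\ge E^*$.

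Suppose all estimates are accurate. An epoch that is not a miss measures $k^*$, and hence starts Phase 2. Whenever Phase 2 starts, $s_{\tilde k}\ge\us/2-\xi\ge\us/4$, so $k^*\in W(\tilde k)$ by \eqref{eq:tail}. Consequently $|\hat s-s_*|\le\xi$. The beams with new estimate at least $\hat s-2\xi$ include $k^*$, and each has SNR at least $s_*-4\xi$. Every $j\in\mathcal C_i$ thus satisfies
\begin{equation}\label{eq:contender}
w_i(j)\ge1-4\xi/s_*>1/9.
\end{equation}
By Lemma~\ref{lem:beam}, $|\mathcal C_i|\le2$, and every beam of $\mathcal C_1\times\mathcal C_2$ has SNR in $[s_*-8\xi,s_*]$.

\emph{Step 5: Refinement.} Condition on a history with accurate estimates in which Phase 2 starts after epoch $r$. If $|\mathcal C_i|=1$, then $\hat k_i=k_i^*$. Suppose $|\mathcal C_i|=2$. Then \eqref{eq:contender} and Lemma~\ref{lem:beam}(b) give $\gamma\le4\xi/s_*$, so $t:=\gamma s_*/2\le2\xi$.

Pair each final sample whose $i$-th coordinate is correct with one whose $i$-th coordinate is wrong and whose other coordinate is the same. This gives $n_r/2$ independent pairs. The SNRs $u>v$ of each pair satisfy $u-v\ge\gamma u\ge2(1-\nu)t$. By Taylor's formula and \eqref{eq:local},
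\begin{align*}
\Phi_{\hat s}(-t,u)+\Phi_{\hat s}(t,v)&\le\cF(s_*)\big[-(1-\nu)t(u-v)+(1+\nu)t^2\big]\\
&\le-(1-5\nu)\cF(s_*)t^2=-2(1-5\nu)\gamma^2J.
\end{align*}
Apply the Chernoff bound to the difference of the two total scores, and take a union bound over $i=1,2$. The conditional error probability is at most $2e^{-(1-5\nu)n_r\gamma^2J}$.

\emph{Step 6: Combining the phases.} When the estimates are accurate, epoch $r$ is reached only after $r-1$ misses, and Phase 2 is skipped only after $B-1$ misses. Therefore
\begin{equation}\label{eq:total}
\Pr(\hat k\ne k^*)\le C_1e^{-c_1n}+p_{\rm miss}^{B-1}+2\sum_{r=1}^{B-1}p_{\rm miss}^{\,r-1}\,e^{-(1-5\nu)n_r\gamma^2J}.
\end{equation}
Let $n\to\infty$ with all other parameters fixed. By \eqref{eq:miss}, $p_{\rm miss}$ has exponent $(1-2\nu)^2\nu I/N\ge(1-4\nu)\nu E^*$. The $r$-th summand of \eqref{eq:total} thus has exponent at least
\[
(1-6\nu)\big[(r-1)\nu+(1-r\nu)\big]E^*=(1-6\nu)(1-\nu)E^*\ge(1-7\nu)E^*.
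\]
The first two terms have exponents at least $E^*$ and $(1-4\nu)(1-\nu)E^*$, respectively. Since $7\nu\le\eta$, the error exponent of {\it EpochBeam} is at least $(1-\eta)E^*$.
\end{proof}

\end{document}
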